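# Rényi Entropy Estimation from Amplitude Estimation Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rényi entropies are among the basic quantities one wants to learn about an unknown distribution. Xiong, Gao, and Li showed that, with purified quantum access to a distribution on $n$ labels, the entropy of order $\alpha$ can be estimated to additive error $\epsilon$ with $\widetilde{\mathcal O}(n^{\max\{1/2,\,1-1/\alpha\}}/\epsilon)$ queries when $\alpha>1$, and with $\widetilde{\mathcal O}(n^{1/(2\alpha)}/\epsilon^{\max\{1,\,1/(2\alpha)\}})$ queries when $0<\alpha<1$. We give one short proof of both bounds, which quotes only the amplitude estimation theorem. The algorithm draws a label, underestimates its amplitude at two consecutive precisions, and sums the resulting mean differences as in multilevel Monte Carlo. It needs no singular value transformation, no polynomial approximation, no separation of the probabilities by magnitude, and no search for the scale of the power sum.

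## I. INTRODUCTION

A single statistic of a distribution is often much cheaper to learn than the distribution itself, and coherent access to the source can lower the cost further. A standard example is the Rényi entropy of $\mathbf p=(p_i)_{i=1}^n$,

$$
H_\alpha(\mathbf p)=\frac{\log P_\alpha(\mathbf p)}{1-\alpha},\qquad P_\alpha(\mathbf p)=\sum_{i=1}^n p_i^\alpha ,
$$

where $\alpha>0$ and $\alpha\ne1$. Learning it to additive error amounts to learning the power sum $P_\alpha(\mathbf p)$ to relative error.

The most direct quantum method is the plug-in estimator studied by Li and Wu [1]. It draws a label, estimates the probability of that label, and averages a power of the estimate. The inner and outer costs multiply, and better bounds were later obtained through quantum singular value transformation (QSVT) [2], [3].

The bounds considered here are due to Xiong, Gao, and Li [4]. Their proof, like the one in the expanded paper with Wang [5], uses the framework of Chen et al. [3]. It splits the amplitudes $\sqrt{p_i}$ into geometric intervals, isolates each interval with non-destructive singular value discriminators, and applies a local polynomial by QSVT. It then controls the leakage between intervals and locates the scale of $P_\alpha(\mathbf p)$ by a search. This leads to a question:

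> Can the plug-in estimator reach the same bounds without these constructions?

### A. Main results

We show that it can. One algorithm and one error estimate cover all orders.

*1) Orders above one:* Theorem 2 recovers the bound $\widetilde{\mathcal O}(n^{\max\{1/2,\,1-1/\alpha\}}/\epsilon)$ of [4] for every fixed $\alpha>1$.

*2) Orders below one:* Theorem 3 recovers the bound $\widetilde{\mathcal O}(n^{1/(2\alpha)}/\epsilon^{\max\{1,\,1/(2\alpha)\}})$ of [4] for every fixed $0<\alpha<1$.

*3) Optimality in the precision:* For completeness, Theorem 4 gives the precision-dependent lower bound of [4]. Its proof is theirs with a change of variable.

The idea for the upper bounds is as follows. Estimating an amplitude to accuracy $2^{-j}$ costs about $2^j$ queries. When $\alpha\ge1/2$, the plug-in values at levels $j-1$ and $j$ differ in root mean square by at most a multiple of $2^{-j}$. The cost of quantum mean estimation is linear in the root mean square, so the two factors cancel. When $\alpha<1/2$, the differences decay like $2^{-2\alpha j}$, which produces the exponent $1/(2\alpha)$.

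Two observations keep the proof short. First, we always estimate amplitudes *from below*, so one scalar inequality controls the error for large and small probabilities alike. Second, the relative error depends on a ratio of two moments, which can be bounded in terms of $n$ alone. Hence the scale of the power sum never has to be found.

### B. Related works

*Quantum entropy estimation:* Drawing a label and then estimating its probability by amplitude estimation goes back to Bravyi, Harrow, and Hassidim [6]. Montanaro [7] and Li and Wu [1] placed this step inside quantum mean estimation. Our algorithm is a multilevel version of that scheme. Drawing the label uniformly when $\alpha<1$ is taken from [4]; see also [8]. In [3], [4], [5], [8], a level is a range of values of $p_i$. Here a level is only a precision, applied to every label.

*Multilevel Monte Carlo:* Telescoping over precisions is the method of Heinrich [9] and Giles [10]. An et al. [11] combined it with quantum mean estimation. The closest precedent for our algorithm is the "quantum-inside-quantum" estimator for nested expectations of Blanchet, Hamoudi, Szegedy, and Wang [12], whose inner and outer estimates are both quantum; see also [13]. What we add is the analysis, based on the two observations above, showing that this scheme yields the bounds of [4].

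*Quantum mean estimation:* Lemma 2 is a weak form of known results of Heinrich [14], Montanaro [7], Hamoudi [15], and Kothari and O'Donnell [16]. We prove it in a few lines by estimating binary digits separately, a device also used in [17].

### C. Organization

Section II fixes the model and derives two consequences of amplitude estimation. Section III analyzes the estimator and applies it to $\alpha>1$. Section IV applies it to $0<\alpha<1$ and gives the lower bound.

## II. PRELIMINARIES

### A. Notation

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Probabilities may be zero. Implicit constants may depend on $\alpha$, and $\widetilde{\mathcal O}$ omits factors polylogarithmic in $n$, $1/\epsilon$, and $1/\delta$. For a real random variable, put $\|Z\|_{L^2}=(\mathbb E Z^2)^{1/2}$. For $q>0$, put $\|\mathbf p\|_q=(\sum_i p_i^q)^{1/q}$.

We need two elementary inequalities. The first is the usual comparison of norms:

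$$
\|\mathbf p\|_q\le n^{\max\{0,\,1/q-1/r\}}\,\|\mathbf p\|_r\qquad(q,r>0). \tag{1}
$$

For the second, let $s>0$, $0<t\le1$, and $c=\max\{1,s\}$. Then

$$
0\le x^s-y^s\le c\,x^{s-t}(x-y)^t\qquad(x>0,\ 0\le y\le x). \tag{2}
$$

Indeed, for $u=y/x\in[0,1]$ we have $1-u^s\le c(1-u)\le c(1-u)^t$. The first step follows from $u^s\ge u$ if $s\le1$, and from Bernoulli's inequality if $s\ge1$.

### B. Purified quantum query-access

**Definition 1.** A purified oracle for $\mathbf p$ is a unitary $U_p$ such that

$$
U_p|0\rangle_G|0\rangle_B=\sum_{i=1}^n\sqrt{p_i}\,|\phi_i\rangle_G|i\rangle_B
$$

for some unknown unit vectors $|\phi_i\rangle$. A query is one use of $U_p$ or $U_p^\dagger$, possibly controlled.

As in [4], only queries are counted. A *sampler* for a random variable $Z$ is a unitary circuit such that $Z$ is a known function of the outcome when the circuit is run on $|0\rangle$ and measured. By deferred measurement, any procedure with a fixed schedule of queries gives a sampler with the same number of queries. Its inverse and controlled versions have that cost too.

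### C. Amplitude estimation

**Theorem 1** (Brassard, Høyer, Mosca, and Tapp [18, Theorem 12]). *Let $U$ be a unitary, $\Pi$ an orthogonal projector, and $a=\|\Pi U|0\rangle\|^2$. For each integer $k\ge1$, a fixed circuit with $\mathcal O(k)$ possibly controlled uses of $U$, $U^\dagger$, and the reflection about $\Pi$ outputs $\tilde a\in[0,1]$ such that*

$$
|\tilde a-a|\le \frac{2\pi\sqrt{a(1-a)}}{k}+\frac{\pi^2}{k^2}
$$

*with probability at least $8/\pi^2$.*

We use it only in the following one-sided form.

**Lemma 1** (Estimation from below). *Let $x=\|\Pi U|0\rangle\|$, $M\ge1$, and $0<\gamma\le1/2$. With $\mathcal O(M\log(1/\gamma))$ uses of the same operations, one can output $y\in[0,1]$ such that $x-1/M\le y\le x$ with probability at least $1-\gamma$.*

*Proof.* Apply Theorem 1 with $k=\lceil6\pi M\rceil$, and put $h=\pi/k$ and $z=\sqrt{\tilde a}$. On success, $|z^2-x^2|\le2xh+h^2$. If $x\ge h$, dividing by $z+x\ge x$ gives $|z-x|\le3h$. If $x<h$, then $z\le x+h<2h$, and again $|z-x|\le3h$.

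Since $3h\le1/(2M)$, the median $\bar z$ of $\mathcal O(\log(1/\gamma))$ independent runs is within $1/(2M)$ of $x$ with probability at least $1-\gamma$. Output $y=\max\{0,\bar z-1/(2M)\}$. ∎

We call $M$ the *resolution* of the estimate.

### D. Mean estimation

The next estimator does not need to know $\|Z\|_{L^2}$.

**Lemma 2.** *Let $Z\in[-1,1]$ have a sampler, let $M,b\ge1$ be integers, and let $\delta\in(0,1)$. With $\mathcal O(Mb^2\log(2b/\delta))$ uses of the sampler and its inverse, one can estimate $\mathbb EZ$ to within*

$$
\|Z\|_{L^2}/M+2^{-b}
$$

*with probability at least $1-\delta$.*

*Proof.* Write the positive part of $Z$ in binary as $Z_+=\sum_{\ell\ge1}2^{-\ell}B_\ell$, using $1=0.11\ldots$ if necessary. Put $x_\ell=\sqrt{\Pr[B_\ell=1]}$. Since $2^{-\ell}B_\ell\le|Z|$, we have $2^{-\ell}x_\ell\le\|Z\|_{L^2}$.

Each event $B_\ell=1$ corresponds to a known projector. For $\ell\le b$, apply Lemma 1 to $x_\ell$ with resolution $2bM$ and failure probability $\delta/(2b)$. On success, its output satisfies $0\le x_\ell^2-y_\ell^2\le x_\ell/(bM)$. Hence

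$$
0\le \mathbb EZ_+-\sum_{\ell=1}^b2^{-\ell}y_\ell^2\le\sum_{\ell=1}^b\frac{2^{-\ell}x_\ell}{bM}+2^{-b}\le\frac{\|Z\|_{L^2}}{M}+2^{-b}.
$$

Do the same for the negative part and subtract. Both errors lie between $0$ and the stated bound, so their difference is at most that bound in absolute value. There are $2b$ calls to Lemma 1, which gives the cost and the failure probability. ∎

## III. RÉNYI ENTROPY ESTIMATOR ($\alpha>1$)

**Theorem 2.** *Fix $\alpha>1$. Given $\epsilon,\delta\in(0,1)$ and a purified oracle for any distribution $\mathbf p$ on $[n]$, a quantum algorithm making*

$$
\widetilde{\mathcal O}\!\left(\frac{n^{\max\{1/2,\,1-1/\alpha\}}}{\epsilon}\right)
$$

*queries outputs a number within $\epsilon$ of $H_\alpha(\mathbf p)$ with probability at least $1-\delta$.*

We first estimate a general moment of the amplitude of a random label. This step places no restriction on $\alpha$, and Section IV reuses it unchanged.

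### A. Estimate a moment by telescoping

Fix $s>0$ and $0<t\le1$, and let $c=\max\{1,s\}$. Let $I\in[n]$ be a label drawn either from $\mathbf p$ or uniformly. A draw costs at most one query. Define

$$
X=\sqrt{p_I},\qquad \mu=\mathbb EX^s,\qquad \sigma^2=\sum_{i:\,p_i>0}\Pr[I=i]\;p_i^{\,s-t}. \tag{3}
$$

Given $I=i$, Lemma 1 applies to $X$ on fresh registers, with $U=U_p$ and $\Pi$ the projector onto label $i$.

---

**Algorithm 1: Estimating $\mu$**

**Input:** The oracle $U_p$; integers $m,b\ge1$; failure probability $\delta\in(0,1)$.

**Subroutines:** Given $I$, set $y_0=0$. For $j\ge1$, obtain $y_j$ by applying Lemma 1 to $X$ with resolution $2^j$ and failure probability $4^{-b}$. The sampler for $Z_j$ draws one label $I$, obtains $y_{j-1}$ and $y_j$ for that label, and outputs $Z_j=y_j^s-y_{j-1}^s\in[-1,1]$.

1. For $j=1,\dots,m$, obtain an estimate $z_j$ of $\mathbb EZ_j$ from Lemma 2, with $M=m2^{m-j}$, $b$ digits, and failure probability $\delta/m$.
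2. Return $\tilde\mu=z_1+\dots+z_m$.

---

The label enters the inner estimates only through the reflection about $\Pi$, which compares two registers and makes no query. The schedule of queries is therefore independent of $I$, and $Z_j$ has a sampler with $\mathcal O(2^jb)$ queries.

**Lemma 3.** *Algorithm 1 makes $\mathcal O\big(2^m m^2b^3\log(2mb/\delta)\big)$ queries. With probability at least $1-\delta$,*

$$
|\tilde\mu-\mu|\le4c\,\sigma\,2^{-tm}+4m\,2^{-b}. \tag{4}
$$

*Proof.* Level $j$ uses its sampler $\mathcal O(m2^{m-j}b^2\log(2mb/\delta))$ times, at $\mathcal O(2^jb)$ queries each. Summing over the $m$ levels gives the cost.

For $0\le j\le m$, we have $X-2^{-j}\le y_j\le X$ except with probability at most $4^{-b}$. When this holds and $X>0$, inequality (2) gives $|X^s-y_j^s|\le cX^{s-t}2^{-tj}$. When it holds and $X=0$, the difference is zero. In every case the difference is at most $1$. Therefore

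$$
\|X^s-y_j^s\|_{L^2}\le c\,\sigma\,2^{-tj}+2^{-b}. \tag{5}
$$

The two terms of $Z_j$ share the same $X$, so the triangle inequality gives

$$
\|Z_j\|_{L^2}\le3c\,\sigma\,2^{-tj}+2\cdot2^{-b}.
$$

By Lemma 2 and a union bound, with probability at least $1-\delta$ every level satisfies

$$
|z_j-\mathbb EZ_j|\le\frac{3c\,\sigma\,2^{-tj}}{m\,2^{m-j}}+3\cdot2^{-b}\le\frac{3c\,\sigma\,2^{-tm}}{m}+3\cdot2^{-b}, \tag{6}
$$

where the last step uses $2^{m-j}\ge2^{t(m-j)}$.

The law of $y_j$ is the same in the samplers for $Z_j$ and $Z_{j+1}$. Thus the means telescope to $\sum_{j=1}^m\mathbb EZ_j=\mathbb E\,y_m^s$. By (5), this is within $c\,\sigma\,2^{-tm}+2^{-b}$ of $\mu$. Adding the $m$ errors in (6) proves (4). ∎

**Corollary 1.** *Fix $\alpha>0$ with $\alpha\neq1$, and let $s,t$ depend only on $\alpha$. Suppose that $P_\alpha(\mathbf p)=w\mu$ and $\sigma\le\kappa\mu$ for known $w,\kappa\in[1,n]$. Then $\widetilde{\mathcal O}((\kappa/\epsilon)^{1/t})$ queries suffice to estimate $H_\alpha(\mathbf p)$ to within $\epsilon$ with probability at least $1-\delta$.*

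*Proof.* Put $\eta=\min\{1,|1-\alpha|\}\,\epsilon/2\le1/2$, and run Algorithm 1 with

$$
m=\left\lceil\frac1t\log_2\frac{8c\kappa}{\eta}\right\rceil,\qquad b=\left\lceil\log_2\frac{8m\,n^{\alpha+1}}{\eta}\right\rceil .
$$

Then $2^m=\mathcal O((\kappa/\epsilon)^{1/t})$ and $m,b=\mathcal O(\log(n/\epsilon))$, which gives the cost.

Some $p_i$ is at least $1/n$, so $\mu\ge n^{-\alpha-1}$. Each term in (4) is therefore at most $\eta\mu/2$. On success, $|\tilde\mu/\mu-1|\le\eta$, and so $|\log(\tilde\mu/\mu)|\le2\eta\le|1-\alpha|\epsilon$. Output $\log(w\tilde\mu)/(1-\alpha)$, or $0$ if $\tilde\mu\le0$. ∎

### B. Estimate $P_\alpha(\mathbf p)$ with labels drawn from $\mathbf p$

*Proof of Theorem 2.* Draw $I$ from $\mathbf p$, and take $s=2\alpha-2$ and $t=1$. By (3),

$$
\mu=\sum_i p_i^\alpha=\|\mathbf p\|_\alpha^\alpha,\qquad \sigma=\Big(\sum_i p_i^{2\alpha-2}\Big)^{1/2}=\|\mathbf p\|_{2\alpha-2}^{\alpha-1}.
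$$

Two applications of (1) give

$$
\sigma\le n^{\max\{0,\,1/\alpha-1/2\}}\|\mathbf p\|_\alpha^{\alpha-1},\qquad 1=\|\mathbf p\|_1\le n^{1-1/\alpha}\|\mathbf p\|_\alpha .
$$

Multiplying them yields $\sigma\le\kappa\mu$ with $\kappa=n^{\max\{1/2,\,1-1/\alpha\}}$. Apply Corollary 1 with $w=1$. ∎

## IV. RÉNYI ENTROPY ESTIMATOR ($0<\alpha<1$)

**Theorem 3.** *Fix $0<\alpha<1$. Given $\epsilon,\delta\in(0,1)$ and a purified oracle for any distribution $\mathbf p$ on $[n]$, a quantum algorithm making*

$$
\widetilde{\mathcal O}\!\left(\frac{n^{1/(2\alpha)}}{\epsilon^{\max\{1,\,1/(2\alpha)\}}}\right)
$$

*queries outputs a number within $\epsilon$ of $H_\alpha(\mathbf p)$ with probability at least $1-\delta$.*

Only the law of the label and the two exponents change.

### A. Estimate $P_\alpha(\mathbf p)$ with uniform labels

*Proof of Theorem 3.* Draw $I$ uniformly, and take $s=2\alpha$ and $t=\min\{1,2\alpha\}$. Since $p_i^\alpha\ge p_i$, we have $\mu=P_\alpha(\mathbf p)/n\ge1/n$.

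The exponent $\beta=2(s-t)/s$ lies in $[0,1]$. If $\beta>0$, Jensen's inequality gives $\sigma^2=\mathbb E[(X^s)^\beta]\le\mu^\beta$. If $\beta=0$, then $\sigma^2\le1=\mu^\beta$ directly. Hence

$$
\sigma\le\mu^{1-t/s}\le n^{t/(2\alpha)}\mu .
$$

Corollary 1 with $w=n$ and $\kappa=n^{t/(2\alpha)}$ gives $\widetilde{\mathcal O}(n^{1/(2\alpha)}/\epsilon^{1/t})$ queries, and $1/t=\max\{1,1/(2\alpha)\}$. ∎

### B. Lower bound

The exponent of $1/\epsilon$ in Theorem 3 cannot be reduced. We use the hard distributions and oracles of [4].

**Theorem 4.** *Fix $0<\alpha<1$. For all sufficiently large $n$ and all $0<\epsilon\le1/12$, estimating $H_\alpha$ to within $\epsilon$ with probability at least $2/3$ takes*

$$
\Omega\!\left(\frac{n^{1/(2\alpha)-1/2}}{\epsilon^{\max\{1,\,1/(2\alpha)\}}}\right)
$$

*queries in the worst case.*

*Proof.* Put $\lambda=(n-1)^{1-1/\alpha}$, and take $n$ large enough that $\lambda\le1/3$. For $v\in[0,1]$, let $\mathbf p_v$ spread mass $\lambda v^{1/\alpha}$ evenly over the labels $2,\dots,n$ and put the rest on label $1$. Its power sum is

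$$
F(v)=(1-\lambda v^{1/\alpha})^\alpha+v .
$$

We have $F\le2$ and $F'\ge1-\lambda/(1-\lambda)\ge1/2$, so $H_\alpha(\mathbf p_v)$ has derivative at least $1/4$ in $v$. If $v'-v=12\epsilon$, the two entropies differ by at least $3\epsilon$, and an estimator distinguishes $\mathbf p_v$ from $\mathbf p_{v'}$.

Let the oracle for $\mathbf p_v$ first prepare $|1\rangle|1\rangle$ by a fixed unitary. It then rotates this vector toward $(n-1)^{-1/2}\sum_{i\ge2}|i\rangle|i\rangle$ through the angle $\arcsin(\sqrt\lambda\,v^{1/(2\alpha)})$, fixing the complement of their span. Since $\arcsin$ is $2$-Lipschitz on $[0,1/\sqrt3]$, the oracles for $v$ and $v'$ differ in operator norm by at most

$$
d=2\sqrt\lambda\,\big((v')^{1/(2\alpha)}-v^{1/(2\alpha)}\big).
$$

The same holds for their inverses and controlled versions. Replacing the queries one at a time [19] shows that the final states of a $T$-query algorithm differ by at most $Td$. Distinguishing them thus needs $T=\Omega(1/d)$.

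The pair $(v,v')=(0,12\epsilon)$ gives $d=\mathcal O(\sqrt\lambda\,\epsilon^{1/(2\alpha)})$. The pair $(1-12\epsilon,1)$ gives $d=\mathcal O(\sqrt\lambda\,\epsilon)$, by (2). Since $\lambda^{-1/2}=(n-1)^{1/(2\alpha)-1/2}$, the theorem follows. ∎

The lower bound stated in [4] has the further term $n^{1/(2\alpha)-o(1)}$. That term is quoted there from [20, Theorem 2.7], and we do not reprove it.

## REFERENCES

[1] T. Li and X. Wu, "Quantum query complexity of entropy estimation," *IEEE Trans. Inf. Theory*, 2019. arXiv:1710.06025.

[2] X. Wang, S. Zhang, and T. Li, "A quantum algorithm framework for discrete probability distributions with applications to Rényi entropy estimation," *IEEE Trans. Inf. Theory*, 2024. arXiv:2212.01571.

[3] K. Chen, M. Gao, T. Li, Q. Wang, and X. Wang, "Quantum multi-level estimation of functionals of discrete distributions," *ICALP*, 2026. arXiv:2605.03685.

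[4] Z. Xiong, C. Gao, and L. Li, "Improved quantum algorithms for Rényi entropies estimation," arXiv preprint, October 2026.

[5] Z. Xiong, C. Gao, Q. Wang, and L. Li, "Towards quantum query-optimal Rényi entropy estimation," arXiv:2610.19936, 2026.

[6] S. Bravyi, A. W. Harrow, and A. Hassidim, "Quantum algorithms for testing properties of distributions," *IEEE Trans. Inf. Theory*, 2011.

[7] A. Montanaro, "Quantum speedup of Monte Carlo methods," *Proc. R. Soc. A*, 2015.

[8] C. Gao, Z. Xiong, and L. Li, "Quantum Tsallis entropy estimation: Near-optimal bounds and high-precision improvements," arXiv:2610.22983, 2026.

[9] S. Heinrich, "Multilevel Monte Carlo methods," *Large-Scale Scientific Computing*, 2001.

[10] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, 2008.

[11] D. An, N. Linden, J.-P. Liu, A. Montanaro, C. Shao, and J. Wang, "Quantum-accelerated multilevel Monte Carlo methods for stochastic differential equations in mathematical finance," *Quantum*, 2021.

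[12] J. Blanchet, Y. Hamoudi, M. Szegedy, and G. Wang, "Quantum speedup of non-linear Monte Carlo problems," arXiv:2502.05094, 2025.

[13] Y. Sun, G. Wang, and J. Blanchet, "Optimal quantum speedups for repeatedly nested expectation estimation," arXiv:2602.08120, 2026.

[14] S. Heinrich, "Quantum summation with an application to integration," *J. Complexity*, 2002.

[15] Y. Hamoudi, "Quantum sub-Gaussian mean estimator," *ESA*, 2021.

[16] R. Kothari and R. O'Donnell, "Mean estimation when you have the source code; or, quantum Monte Carlo methods," *SODA*, 2023.

[17] G. Brassard, F. Dupuis, S. Gambs, and A. Tapp, "An optimal quantum algorithm to approximate the mean and its application for approximating the median of a set of points over an arbitrary distance," arXiv:1106.4267, 2011.

[18] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, "Quantum amplitude amplification and estimation," *Contemporary Mathematics*, vol. 305, pp. 53–74, 2002.

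[19] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, "Strengths and weaknesses of quantum computing," *SIAM J. Comput.*, 1997.

[20] K. Chen, Q. Wang, and Z. Zhang, "A list of complexity bounds for property testing by quantum sample-to-query lifting," arXiv:2512.01971, 2025.
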